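# The Lookahead–Deadline Trade-off in Heavily Loaded Closed-Loop Sensor-Actuator Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—In a sensor-actuator loop, a new sample appears only after the previous command has been executed, so delaying one sample moves all later ones. This paper determines how much a scheduler can gain from that feedback. A large number $M$ of loops share a channel at load $1-\varepsilon$. Slots are erased independently with a probability $q$ bounded away from one. Actuation times are independent and have a common bounded, well-spread distribution. The scheduler may stagger the start of the loops, and it knows the next $k$ actuation times of each. For a horizon $T\ge M^3$ and $M^{-1/2}\ln^3T\le\varepsilon\le1/2$, we prove that the shortest hard deadline that keeps all loops in service has order

$$\frac1\varepsilon\Big(q\ln T+\frac{\ln T}{k+1}+\frac1{\sqrt{k+1}}\Big),$$

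up to an additive $O(\ln^4T)$. The lower bound covers every policy. On a reliable channel, sufficient lookahead therefore replaces the heavy-traffic delay $1/\varepsilon$ by $O(\ln^4T)$ without dropping a sample. We also determine the optimal average latency up to logarithmic factors and the same additive term.

*Index Terms*—Age of Information, Industrial Cyber-Physical System, Packet Deadline, Latency, Lookahead, Finite-Source Queue, Heavy Traffic.

## I. INTRODUCTION

Age of Information (AoI) measures how old a receiver's newest update is [1]. In an industrial control loop, part of this age passes while the actuator works, and no scheduler can remove it. The remainder is the latency of a sample waiting for the channel. If that latency exceeds a deadline, the loop may have to be shut down.

### A. Background and Motivation

Sinha and Roy [2] model this situation by $M$ sensor-actuator pairs, called *flow-lines*, on one unreliable channel. A sensor is inactive during actuation, and one missed deadline puts its flow-line permanently out of service. They propose the greedy policy *Deadline-aware Highest Latency First* (HLF-D). Their analysis assumes that the activation of new sensors does not depend on the policy.

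In a closed loop, however, every service time determines a later activation time. Actuation times may also be known several commands ahead, for example when a machine follows a programmed recipe. A scheduler could then hold a sample now to prevent congestion many cycles later. We ask how short a deadline this makes possible, and how far ahead the scheduler must see.

### B. Related Work

Paper [2] and its sequel [3], which allows broken flow-lines to be repaired, study work-conserving scheduling under a utility objective. For an open single-server queue, Kingman [4] showed that the delay at load $1-\varepsilon$ has order $1/\varepsilon$. If identical packets must all be served after they arrive, forecasts cannot reduce their mean delay.

The closest results on forecasts concern admission control. Spencer, Sudan and Xu [5] keep the heavy-traffic delay bounded by using lookahead to divert a fixed fraction of the jobs. Xu [6] shows how much lookahead this requires, and Bray [7] answers a similar question for a loss system. In those models arrivals are exogenous and some jobs are refused. Here every sample is served. Feng, Hu and Kuang [8] study priorities when service creates return visits, using return rates rather than forecasts of individual returns. References [9], [10] control the gaps between services of tasks with fixed, known frequencies.

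Several ideas in our proofs have earlier sources. Inserting delays at successively finer scales comes from Leighton, Maggs and Rao [11]. Lemma-III is a law of large numbers for random sums of segments, as in [12], proved by the contraction method [13]. Testing a point set against a Lipschitz function built from its own fluctuations comes from Ajtai, Komlós and Tusnády [14].

### C. Contribution

We use the model of [2] with a common hard deadline, which is never extended, and an initial commissioning period. Put $\Lambda=\ln T$ and

$$\Delta=\frac1\varepsilon\Big(q\Lambda+\frac{\Lambda}{k+1}+\frac1{\sqrt{k+1}}\Big).\tag{1}$$

Under assumptions (A1)–(A3) of Section III, this paper:

- Gives a policy, *Lookahead Release Shaping* (LRS), that meets a deadline $O(\Delta+\Lambda^4)$ over the whole horizon with probability at least $1-1/T$.
- Proves that, when $\Delta\ge\Lambda^4$, every policy fails with probability at least $1-1/T$ if the deadline is a small constant times $\Delta$.
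- Determines the optimal average latency within a factor $O(\Lambda^{3/2})$ when $\Delta\ge\Lambda^4$.

We know of no earlier characterization of the value of lookahead in a finite-source queue of this kind.

### D. Outline of the paper

Section II describes the model, and Section III states the objectives and assumptions. Section IV presents the policy and proves the bounds. Section V interprets them, and Section VI concludes. The appendices cover computation and notation.

## II. SYSTEM MODEL

### A. Basic Modelling

Flow-lines $i=1,\dots,M$ share a channel in slots $t=1,2,\dots$. The channel is ON in slot $t$, written $\omega_t=1$, with probability $p=1-q$, independently across slots. Otherwise $\omega_t=0$. In each slot the controller selects one active sensor or idles. The selected sample is delivered if the channel is ON.

The $n$th sample of flow-line $i$ has a *cycle time* $a_{i,n}$, equal to one processing slot plus the actuation time of its command. Cycle times are independent of each other and of the channel. They have probability mass function $f$ and mean $A$.

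### B. Functionality

A policy has *lookahead* $k\ge0$ if it knows, for each flow-line, the cycle times of all delivered samples and of the next $k$ undelivered samples. It may also use past channel states and its own random numbers. HLF-D has lookahead zero.

All first samples are active in slot 1. They have no deadline except that they must be delivered by slot $T/4$. This commissioning period lets the controller stagger the flow-lines.

### C. Age Evolution

If sample $n$ is delivered in slot $S_{i,n}$, then sample $n+1$ becomes active in slot $S_{i,n}+a_{i,n}$. Its latency is

$$L_{i,n+1}=S_{i,n+1}-S_{i,n}-a_{i,n}\ge0.$$

The age thus peaks at the useful part $a_{i,n}$ plus the stale part $L_{i,n+1}$. A sample *waits* in a slot if it is active and is not delivered there. A sample other than the first *misses* deadline $d$ once it has waited more than $d$ slots.

## III. MATHEMATICAL FORMULATIONS

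The network *survives* if commissioning finishes in time and no sample misses its deadline by slot $T$. The first objective is to survive with the smallest possible $d$.

For the second objective we disregard deadlines, so no sample is dropped. Let $B(t)$ be the number of samples waiting in slot $t$. Let $W$ be the average of $\mathbb EB(t)$ over $T/4<t\le T$, and let $W^*$ be its infimum over policies with lookahead $k$. By Little's law, $W$ represents throughput times average latency.

Fix a constant $K\ge2$. We assume the following throughout.

**(A1)** $p\ge1/K$, the support of $f$ lies in $[A/K,KA]$, and $\sum_{a\in\mathbb Z}|f(a+1)-f(a)|\le K/A$.

**(A2)** The load is $M/(pA)=1-\varepsilon$, where $\Lambda^3/\sqrt M\le\varepsilon\le1/2$.

**(A3)** $T\ge M^3$, and $M$ is sufficiently large in terms of $K$.

For example, the uniform distribution on $[A/2,3A/2]$ is allowed. Note that $M\le A\le2KM$ and $\varepsilon^{-2}\le M/\Lambda^6$.

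The letters $c,C$ denote positive constants that depend only on $K$ and may change between occurrences. Intervals consist of integers. "With high probability" (w.h.p.) means with probability at least $1-T^{-20}$. We apply such statements to fewer than $T^{10}$ slots, intervals and flow-lines, all within $[-3T,3T]$, and take the union bound without further comment.

We record four tools.

*A flat part of $f$.* By (A1), $\max f\le K/A$. Cover $[1,KA]$ by consecutive intervals of $h=\lfloor A/(2K)\rfloor$ integers. Replacing $f$ by its minimum on each loses mass at most $hK/A\le1/2$. Hence one such interval $I_0$ satisfies

$$f\ge\frac1{3KA}\quad\text{on }I_0.\tag{2}$$

*Sums of cycle times.* By Hoeffding's inequality, w.h.p. any $n$ consecutive cycle times among the first $T$ of a flow-line sum to at most

$$An+CA\sqrt{n\Lambda}\le(1+\varepsilon/4)An+MA.\tag{3}$$

*A lower bound on tails* [15]. Let $X$ be a sum of independent Bernoulli variables, with variance $\sigma^2\ge C$. Then

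$$\mathbb P(X\ge\mathbb EX+x)\ge c\,e^{-Cx^2/\sigma^2}\qquad(0\le x\le c\sigma^2).\tag{4}$$

*Symmetrization and contraction* [13, Lemma 6.3 and Theorem 4.12]. Let $v_i$ be independent bounded random vectors, $\zeta_i$ independent random signs, and $\mathcal P$ a bounded symmetric set of vectors. Put

$$\Xi=\sup_{P\in\mathcal P}\sum_i\big(\mathbb E|\langle v_i,P\rangle|-|\langle v_i,P\rangle|\big).$$

For $\vartheta>0$,

$$\mathbb Ee^{\vartheta\Xi}\le\mathbb E\exp\Big(4\vartheta\sup_{P\in\mathcal P}\sum_i\zeta_i\langle v_i,P\rangle\Big).\tag{5}$$

## IV. OPTIMALITY OF SCHEDULING POLICY

We first define LRS. Lemmas I–III analyze it, and Lemmas IV–V apply to arbitrary policies. The two theorems follow from them.

### A. The Policy

LRS starts from a timetable with a little slack in every cycle. It then uses the slack to move selected flow-lines so that the predicted backlog cancels. Each move creates a smaller error, which the next stage cancels in turn.

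*Parameters.* Choose constants $C_1,C_2,C_3$, each sufficiently large in terms of $K$ and the preceding ones.

If $C_3(\Delta+\Lambda^4)\ge C_1\Lambda/\varepsilon$, set $g=\lceil C_1\Lambda/\varepsilon\rceil$ and use $J=0$ stages. Otherwise let $g$ and $U_1$ be the least powers of two with

$$g\ge C_3(\Delta+\Lambda^4),\qquad U_1\ge C_2\Big(\frac\Lambda\varepsilon+\frac1{\varepsilon^2g}\Big).\tag{6}$$

In both cases $g\le2C_1\Lambda/\varepsilon\le\varepsilon A/2$. In the second case $1/\varepsilon\ge\Lambda^3$ and $k\ge1$, and (1), (A2) and (6) give

$$g\le U_1\le\frac1{\Lambda\varepsilon^2},\qquad U_1g\le A,\qquad\frac{U_1}g\le\frac{4C_2}{C_3}(k+1).\tag{7}$$

In this case put $U_j=2^{1-j}U_1$ and define $J$ by $U_J=g$. Then $J\le\Lambda$.

Give stage $j$ two groups of $M_j$ flow-lines, where $M_1=\lfloor M/4\rfloor$ and $M_j=\lfloor M/(4J)\rfloor$ for $j\ge2$. All groups are disjoint. The numbers $\gamma_j=M_j/A$ satisfy $\gamma_1\ge c$, $\gamma_j\ge c/\Lambda$ and $\sum_j\gamma_j\le1$.

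Let $H$ be the largest power of two not exceeding $h/8$. The intervals $[bH,(b+1)H)$, $b\in\mathbb Z$, are called *cells*. Let $F$ be the least power of two that is at least $4KA$.

*Baseline.* Let $X_1,\dots,X_M\subset\mathbb Z$ be independent stationary renewal sets whose gaps are cycle times plus $2g$. Their mean gap is $A'=A+2g$. The controller simulates $X_i$ up to its first positive point $x_{i,1}$. The later points use the real cycle times:

$$x_{i,n+1}=x_{i,n}+a_{i,n}+2g.$$

Let $N_0$ be the counting function of all these points, so that $N_0(t')-N_0(t)$ points lie in $(t,t']$. Their rate is $\lambda=M/A'\in[p(1-2\varepsilon),p(1-\varepsilon)]$. Put $\mu=p(1-\varepsilon/2)$ and $\ell_0=\lceil C\Lambda/\varepsilon^2\rceil$ with $C$ large. The predicted backlog is

$$V(t)=\max_{0\le\ell\le\ell_0}\{N_0(t)-N_0(t-\ell)-\mu\ell\}.$$

*Targets.* Stage $j$ receives an error function $E_j$, starting from $E_1=V$. On each block $[bU_j,(b+1)U_j)$, let $\hat E_j$ equal the value of $E_j$ in the block's last slot. Let $\mathcal S_jw(t)$ be the average of $w$ over $(t-U_j,t]$. Then

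$$\mathcal S_j\hat E_j=\Pi_jE_j,$$

where $\Pi_j$ is linear interpolation at the nodes $U_j\mathbb Z-1$.

On a cell where $\hat E_j$ has mean $e$, define $\tau_j(bH+r)=4e\min(r,H-r)/H$ for $0\le r<H$. The *target* $y_j=\hat E_j-\tau_j$ sums to zero on every cell $D$. Moreover,

$$\max_D|y_j|\le3\max_D|E_j|,\qquad\sum_Dy_j^2\le9\sum_D\hat E_j^2,\tag{8}$$

and $\tau_j$ has slope at most $4\max|E_j|/H$.

*Moves.* Divide time into *windows* $[bF_j,(b+1)F_j)$, where $F_j=FU_j/g$. The two groups of stage $j$ take alternate windows. For a window $I$, put

$$\psi(x)=\max\{0,\ U_j-(2g/F)\operatorname{dist}(x,I)\}.$$

Each flow-line $i$ of the responsible group receives a bit $\theta_i$. If $\theta_i=1$, every $x\in X_i$ moves to $x+\lfloor\psi(x)\rfloor$. This lowers the counting function by

$$v_i(t)=\#\{x\in X_i:x\le t<x+\lfloor\psi(x)\rfloor\}\in\{0,1\}.$$

The trapezoids $\psi$ of one group have disjoint supports, so no point moves twice.

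Errors are measured in the norm

$$\|w\|_j=\max\Big\{\max_t\frac{|w(t)|}{\sqrt{U_j}},\ \max_{g\le\ell\le U_j}\ \max_{|t-t'|\le\ell}\frac{|w(t)-w(t')|}{\sqrt\ell}\Big\}.$$

***Definition:*** *LRS computes release times by Algorithm 1. In each slot it transmits the pending sample with the earliest release time, and it idles if no released sample is pending.*

**Algorithm 1:** Release times of LRS.

1. For $j=1,\dots,J$, perform steps 2–4.
2. For each window $I$, let $y=y_j1_I$. Choose $z\in[-\frac12,\frac12]^{M_j}$ to minimize $\|\mathcal S_jy-\sum_iz_iv_i\|_j$.
3. Draw independent bits with $\mathbb P(\theta_i=1)=\frac12+z_i$, make the moves, and record
$$R=\mathcal S_jy+\frac{M_j}{2A'}\psi-\sum_i\theta_iv_i.$$
4. Let $R_j$ be the sum of $R$ over the windows. Set $E_{j+1}=E_j-\Pi_jE_j+R_j$.
5. The release time $r_{i,n}$ is the final position of $x_{i,n}$.

Windows are computed only when needed. If a sample is ever undelivered $g$ slots after its release, the controller abandons the plan and uses HLF-D.

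### B. Analysis of the Plan

***Lemma-I:*** *W.h.p., $0\le V\le C\Lambda/\varepsilon$, and $N_0-V$ increases by at most $\mu$ per slot. Moreover,*

$$|V(t)-V(t')|\le C\sqrt{\ell\Lambda}\quad\text{if }|t-t'|\le\ell\text{ and }\Lambda\le\ell\le\varepsilon^{-2},\tag{9}$$

*and $\sum_{t\in D}V(t)^2\le CH/\varepsilon^2$ for every cell $D$.*

**Proof:** An interval shorter than $A/K$ contains at most one point of each $X_i$. Replace $M$ by a Poisson number of flow-lines with mean $M$. The counts in the slots of such an interval become independent Poisson variables with mean $\lambda$.

For $\vartheta=\varepsilon/2$ we have $\lambda(e^\vartheta-1)\le\vartheta\mu$. The exponential supermartingale inequality therefore bounds the probability of $V(t)\ge x$ in the Poisson model by $e^{-\varepsilon x/2}$. Adding flow-lines increases $V$, and the Poisson number is at least $M$ with probability at least $1/2$. In the original model, then,

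$$\mathbb P(V(t)\ge x)\le2e^{-\varepsilon x/2}.$$

Thus $\mathbb EV(t)^2\le C/\varepsilon^2$, and w.h.p. $V\le\bar V:=C\Lambda/\varepsilon$.

By Bernstein's inequality, the term $\ell=\ell_0$ in the definition of $V$ is negative w.h.p. Hence

$$V(t+1)=\max\{0,\ V(t)+N_0(t+1)-N_0(t)-\mu\}.$$

This proves the claim about $N_0-V$. It also bounds $|V(t)-V(t')|$ by the largest deviation of the count from $\mu|I|$ over subintervals $I$ between $t$ and $t'$. W.h.p. that deviation is at most $C\sqrt{\ell\Lambda}+2\varepsilon\ell$, which gives (9).

Finally, changing one $X_i$ changes $\sum_D\min(V,\bar V)^2$ by at most $4\bar V\ell_0$. By McDiarmid's inequality and (A2), this sum w.h.p. exceeds its mean by at most $C\bar V\ell_0\sqrt{M\Lambda}\le M/\varepsilon^2$. Since $H\ge cM$, the last claim follows. ∎

The next lemma shows that the points of one flow-line are random enough to correlate with any small target.

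***Lemma-II:*** *There is $c_0=c_0(K)>0$ with the following property. Let $y$ and $Q$ be finitely supported. Suppose that $y$ sums to zero on each cell, $|y|\le1$ and $\sum y^2\le A$. Then*

$$\mathbb E\Big|\sum_{x\in X_i}Q(x)\Big|\ge\frac{c_0}A\sum_xy(x)Q(x).$$

**Proof:** Assume that the right side is positive. Independently mark each gap $a+2g$ with $a\in I_0$, with probability $1/(3KAf(a))$. This is possible by (2). Call a gap *good* if it is marked and its length stays in $I_0+2g$ however its endpoints move within their cells. Call a point *free* if both adjacent gaps are good.

A marked gap is good if $a$ is at distance at least $2H$ from both ends of $I_0$. Given that $x\in X_i$, the two adjacent gaps are independent, so $x$ is free with probability at least $c$. By stationarity, every cell contains a free point with the same probability $\pi_0\ge c$.

Condition on the marks, the cells of all points, and the positions of the points that are not free. The probability of a string of consecutive points and marks is proportional to a product over its gaps. Every good gap contributes the constant factor $1/(3KA)$. The free points $\xi_D$ are therefore independent and uniform in their cells $D$.

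Take independent copies $\xi'_D$, and put $\delta_D=Q(\xi_D)-Q(\xi'_D)$ and $\eta_D=y(\xi_D)$. Conditionally, symmetrization and Khinchine's inequality give

$$\mathbb E\Big|\sum_{x\in X_i}Q(x)\Big|\ge\frac12\mathbb E\Big|\sum_D\delta_D\Big|\ge c\,\mathbb E\|\delta\|_2.$$

By Cauchy–Schwarz and $|\eta_D|\le1$,

$$\|\delta\|_2\ge\sum_D|\eta_D\delta_D|\Big(1+\sum_{D'\ne D}\eta_{D'}^2\Big)^{-1/2}.$$

The two factors of each term are independent, and $\sum_D\mathbb E\eta_D^2\le A/H\le C$. Jensen's inequality gives $\mathbb E\|\delta\|_2\ge c\sum_D\mathbb E\eta_D\delta_D$. Since $y$ sums to zero on $D$, we have $\mathbb E\eta_D\delta_D=H^{-1}\sum_{x\in D}y(x)Q(x)$. Removing the conditioning yields the lower bound $c\pi_0H^{-1}\sum_xy(x)Q(x)$. ∎

Put $\beta_j=c_0\gamma_jU_j/2$. A function $y$ supported on a window of stage $j$ is *admissible* if it sums to zero on each cell and

$$|y|\le\beta_j,\qquad\sum y^2\le A\beta_j^2.\tag{10}$$

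***Lemma-III:*** *For each window of stage $j$, the following holds w.h.p. If its target is admissible, then $\|R\|_j\le C\sqrt{\gamma_j\Lambda}$.*

**Proof:** Drop the index $j$ from $U,\gamma,\beta,\mathcal S$ and the norm. The target depends on the vectors $v_i$, so we treat all admissible targets simultaneously.

All functions involved are supported on the window and its two neighbors. On such functions, the norm is the maximum of at most $T^4$ linear functionals, namely the signed and normalized values and differences in its definition. Let $\mathcal P$ be their convex hull.

Consider one of these functionals $P$, with normalization $\sqrt\ell$. Then $\sqrt\ell\langle v_i,P\rangle\in\{0,\pm1\}$. The probability that $v_i(t)=1$ is at most $U/A$. If $v_i(t)\ne v_i(t')$, then an original or a moved point lies between $t$ and $t'$. The map $x\mapsto x+\lfloor\psi(x)\rfloor$ is at most two-to-one, so this has probability at most $3\ell/A$. Consequently,

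$$|\langle v_i,P\rangle|\le g^{-1/2},\qquad\sum_i\mathbb E\langle v_i,P\rangle^2\le3\gamma.\tag{11}$$

Apply (5) with $\vartheta=\sqrt{\Lambda/\gamma}\le\sqrt g/4$. The supremum on its right side is attained at one of the defining functionals. By (11), that side is at most $T^4e^{C\vartheta^2\gamma}$. Markov's inequality gives $\Xi\le C\sqrt{\gamma\Lambda}$ w.h.p.

Fix any admissible $y$ and any $P\in\mathcal P$. Let $Q(x)$ be the sum of $P(t)$ over $x\le t<x+\lfloor\psi(x)\rfloor$. Since $\psi=U$ on the window,

$$\langle v_i,P\rangle=\sum_{x\in X_i}Q(x),\qquad\langle\mathcal Sy,P\rangle=\frac1U\sum_xy(x)Q(x).$$

Lemma-II, applied to $y/\beta$, gives $\sum_i\mathbb E|\langle v_i,P\rangle|\ge2\langle\mathcal Sy,P\rangle$. By the minimax theorem,

$$\min_z\Big\|\mathcal Sy-\sum_iz_iv_i\Big\|=\max_{P\in\mathcal P}\Big(\langle\mathcal Sy,P\rangle-\frac12\sum_i|\langle v_i,P\rangle|\Big)\le\frac\Xi2.$$

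This holds for every admissible $y$, and hence for the actual target if it is admissible.

Now write

$$R=\Big(\mathcal Sy-\sum_iz_iv_i\Big)-\sum_i\big(\theta_i-\tfrac12-z_i\big)v_i-\frac12\sum_i(v_i-\mathbb Ev_i)+\frac12\sum_i\Big(\frac\psi{A'}-\mathbb Ev_i\Big).$$

The first term has been bounded. Since $\gamma g\ge\Lambda$, Bernstein's inequality and (11) bound the norm of the third by $C\sqrt{\gamma\Lambda}$ w.h.p. They also give $\sum_i\langle v_i,P\rangle^2\le C\gamma$ for each defining functional. Conditionally on the baseline and the earlier stages, Hoeffding's inequality then bounds the second term by $C\sqrt{\gamma\Lambda}$.

By (7), $\psi$ changes by at most one over $U$ slots. Thus $|A'\mathbb Ev_i-\psi|\le C$, and the last term has norm at most $C\gamma/\sqrt g$. ∎

### C. Limits on Arbitrary Policies

For lower bounds we may let the system continue after a miss, without dropping samples. Fix a policy and a slot $t_0\ge T/4$. In this subsection, all probabilities are conditional on the controller's information at the end of that slot.

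Renumber the undelivered samples of each flow-line as $n=0,1,\dots$. Let $Y_{i,0}$ be the first slot after $t_0$ in which sample $0$ is active, and put $Y_{i,n+1}=Y_{i,n}+a_{i,n}$. These would be the delivery times if there were no further waiting. The points $Y_{i,0},\dots,Y_{i,k}$ are known and do not exceed

$$t_1=t_0+\lceil(k+1)KA\rceil.$$

All later increments are unrevealed. They are independent, have law $f$, and are independent of the future channel.

The *epoch* consists of the $\Theta=\lceil5(k+1)KA\rceil$ slots after $t_0$. Only samples with $n<m:=\lceil6K^2(k+1)\rceil$ can be active in it. Let $w_i$ be the number of slots of the epoch in which flow-line $i$ waits. The definitions give three facts.

- The difference $S_{i,n}-Y_{i,n}$ is nonnegative and nondecreasing in $n$.
- If sample $n$ is delivered in the epoch, then $S_{i,n}\le Y_{i,n}+w_i$. Otherwise $Y_{i,n}+w_i$ lies beyond the epoch.
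- If commissioning is complete and no deadline is missed, then $w_i\le md$.

Let $\nu_i(x)$ be the probability that some $Y_{i,n}$ equals $x$, and let $\nu=\sum_i\nu_i$.

***Lemma-IV:*** *For $x>t_1$, we have $\nu_i(x)\le C/A$. If $\phi\ge0$ has finite support in the positive integers, then some $b\in[t_1,t_1+\lceil KA\rceil]$ satisfies*

$$\sum_x\nu(x)\phi(x-b)\ge p(1-\varepsilon)\sum_x\phi(x).$$

**Proof:** We have $\nu_i(x)=\mathbb E\sum_{n\ge k}f(x-Y_{i,n})$. The sum has at most $K^2+1$ nonzero terms, each at most $K/A$.

Put $b_0=t_1+\lceil KA\rceil$. For $t>b_0$, classifying by the last point at or before $t$ gives

$$\sum_{0\le r<KA}\nu_i(t-r)\,\mathbb P(a>r)=1.$$

Multiply by $\phi(t-b_0)/A$ and sum over $t$ and $i$. The weights $\mathbb P(a>r)/A$ sum to one, and $M/A=p(1-\varepsilon)$. Hence one of the choices $b=b_0-r$ works. ∎

The next lemma bounds how much of the future fluctuation one slot of waiting can remove. Let $s$ be a multiple of 4 between $c_2\varepsilon^{-2}$ and $2c_2\varepsilon^{-2}$, where $c_2$ is a small constant.

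***Lemma-V:*** *Suppose $(k+1)\varepsilon^2\le1/\Lambda$. There are random variables $G_i(v)\in[0,5]$, $v=0,1,\dots$, such that*

$$\mathbb P\big(G_i(v)>Cz\sqrt m/s\big)\le2e^{-z^2}\qquad(z\ge1),\tag{12}$$

*and every event $\Omega$ of probability at least $1/2$ satisfies*

$$\mathbb E\Big[1_\Omega\sum_i\sum_{0\le v<w_i}G_i(v)\Big]\ge\frac{cmM}{\sqrt s}.\tag{13}$$

**Proof:** The hypothesis makes $s$ large, with $m\le s\le A/\Lambda$. Put $\kappa=\lceil(k+1)A/s\rceil$. Then $\kappa s$ has order $mM$.

*Step 1: A test function.* Let $\phi_0$ equal one on $\kappa$ consecutive blocks of $s$ slots, and fall linearly to zero over $s$ slots on either side. Position it by Lemma-IV. Its support lies in the epoch, after $t_1$.

On block $j$, let $\phi_j$ be the triangular wave through the equally spaced values $0,1,0,-1,0$, and let it vanish elsewhere. Thus $\sum_t\phi_j(t)=0$ for $j\ge1$. Put $Z_j=\sum_{i,n}\phi_j(Y_{i,n})$, and let $\sigma_j$ be $Z_j/\sqrt s$ clipped to $[-1,1]$. Define

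$$P=\phi_0+\sum_{j=1}^\kappa\sigma_j\phi_j,\qquad\nabla P(t)=P(t+1)-P(t).$$

Then $0\le P\le2$ and $|\nabla P|\le5/s$. Set

$$G_i(v)=\max_{r>k}\Big|\sum_{n\ge r}\nabla P(Y_{i,n}+v)\Big|\le5m/s\le5.$$

Let $u_{i,n}=\min(S_{i,n}-Y_{i,n},w_i)$, so that $P(S_{i,n})=P(Y_{i,n}+u_{i,n})$. For each $v$, the indices $n$ with $u_{i,n}>v$ form a final segment. Telescoping in $v$ therefore gives

$$\sum_{n>k}\big(P(Y_{i,n})-P(S_{i,n})\big)\le\sum_{0\le v<w_i}G_i(v).$$

Deliveries occupy distinct ON slots, and $P\ge0$. Hence

$$\sum_i\sum_{0\le v<w_i}G_i(v)\ge\sum_{j=1}^\kappa\sigma_jZ_j+\Big(Z_0-\sum_t\phi_0(t)\omega_t\Big)-\sum_{j=1}^\kappa\sigma_j\sum_t\phi_j(t)\omega_t.\tag{14}$$

*Step 2: Proof of (13).* By Lemma-IV, the middle term of (14) has mean at least $-3\varepsilon\kappa s$. Its variance is at most $Mm^2+3\kappa s$. Given the $Y_{i,n}$, the last term has mean zero and variance at most $\kappa s$. Since $\varepsilon\sqrt M\ge1$, the negative parts of these two terms have total expectation at most $C\varepsilon\kappa s$.

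The blocks have total $\nu$-mass at least $\kappa s/(3K)$, and $\nu\le C$. So at least $c\kappa$ blocks have mass at least $s/(6K)$. Consider one of them. Each flow-line contributes an independent term in $[-1,1]$ to $Z_j$, and that term is zero with probability at least $1/2$. Therefore

$$\operatorname{Var}Z_j\ge\frac12\sum_x\nu(x)\phi_j(x)^2\ge cs.$$

The last inequality holds because $|\phi_j|\le\alpha$ on at most $\alpha s+2$ slots of the block, for each $\alpha>0$.

By the Berry–Esseen theorem, $|Z_j|\ge c\sqrt s$ with probability at least $3/4$. Since $\sigma_jZ_j\ge0$ for every $j$, we obtain $\mathbb E[1_\Omega\sum_j\sigma_jZ_j]\ge c\kappa\sqrt s$. These constants do not depend on $c_2$. Taking $c_2$ small absorbs the error $C\varepsilon\kappa s$ and proves (13).

*Step 3: Proof of (12).* Construct $P'$ like $P$, but omit flow-line $i$ from $Z_1,\dots,Z_\kappa$. Each $\sigma_j$ changes by at most $s^{-1/2}$. Replacing $P$ by $P'$ thus changes $G_i(v)$ by at most $4ms^{-3/2}\le4\sqrt m/s$. Condition on $P'$, which is independent of the points of flow-line $i$. For independent $a_1,a_2,\dots$ with law $f$, put

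$$\chi(x)=\mathbb E\sum_{n\ge1}\nabla P'(x+a_1+\dots+a_n).$$

We claim that $|\chi|\le C/A$. Summation by parts and (A1) show that $\eta(x)=\mathbb E\nabla P'(x+a_1)$ satisfies $|\eta|\le2K/A$. The value $\chi(x)$ is the expected sum of $\eta$ over a renewal set started at $x$. If the first point is instead $x+r$ with probability $\mathbb P(a>r)/A$, the set has intensity $1/A$. The expected sum then telescopes and has absolute value at most $2/A$.

It remains to compare these two renewal sets by the usual coupling [16]. By (2), their next steps can be made to differ by any prescribed integer of size at most $h/2$, with probability at least $c$. Starting within $KA$ of each other, they therefore meet within $C$ steps with probability at least $c$. After a failure, advance the one behind until they are again within $KA$, and repeat. The expected number of unshared points is at most $C$, which proves the claim.

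For $k<n\le m$, the variables

$$\nabla P'(Y_{i,n}+v)+\chi(Y_{i,n}+v)-\chi(Y_{i,n-1}+v)$$

are martingale differences bounded by $C/s$. The $\chi$ terms telescope, so the maximal Azuma inequality gives (12). ∎

### D. The Optimal Deadline and Latency

**Theorem-I (Order optimality of LRS):** *Under (A1)–(A3), there are constants $c,C>0$, depending only on $K$, such that the following hold for every $k\ge0$.*

*(i) LRS can be run with lookahead $k$. If $d\ge C(\Delta+\Lambda^4)$, the network survives under LRS with probability at least $1-1/T$.*

*(ii) If $\Delta\ge\Lambda^4$ and $d\le c\Delta$, the network survives with probability at most $1/T$ under every policy with lookahead $k$.*

**Proof of (i):** Work on the events of Lemmas I and III. The plan on $[1,2T]$ involves only windows and baseline points in $[-3T,3T]$. The unnumbered constants in Step 1 do not depend on $C_2$ or $C_3$.

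*Step 1: All targets are admissible.* Suppose $J\ge1$. By (7) and (9), $|\hat E_1-V|\le C/\varepsilon$. Lemma-I and (8) give, on each first-stage window,

$$|y_1|\le\frac{C\Lambda}\varepsilon,\qquad\sum y_1^2\le\frac{CF_1}{\varepsilon^2}\le\frac{CAU_1}{\varepsilon^2g}.$$

Since $\beta_1\ge cU_1$, (6) implies (10) when $C_2$ is large.

Suppose the targets of stages $1,\dots,j$ are admissible. Each residual is supported on three windows, so Lemma-III gives $\|R_l\|_l\le C\sqrt{\gamma_l\Lambda}$ for $l\le j$. The interpolation nodes are nested, so $\Pi_l\Pi_{l-1}=\Pi_{l-1}$. Unrolling step 4 of Algorithm 1 yields

$$E_{j+1}=(\mathrm{Id}-\Pi_j)(V+R_1+\dots+R_{j-1})+R_j.$$

By (9) and the definition of the norms,

$$|E_{j+1}|\le C\sqrt{U_j\Lambda}\Big(1+\sum_{l\le j}\sqrt{\gamma_l}\Big)\le C\Lambda\sqrt{U_j}.\tag{15}$$

If $j<J$, write $U=U_{j+1}$. On each window of the next stage, (8) gives

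$$|y_{j+1}|\le C\Lambda\sqrt U,\qquad\sum y_{j+1}^2\le CA\Lambda^2U^2/g.$$

We have $\beta_{j+1}\ge cU/\Lambda$ and $U\ge g\ge C_3\Lambda^4$. Thus (10) holds when $C_3$ is large, and the induction is complete.

*Step 2: The releases are evenly spread.* Let $N_j$ be the counting function after stage $j$. Let $\Psi_j$ be the sum of $M_j\psi/(2A')$ over that stage's windows. The definition of $R_j$ says that $N_j=N_{j-1}-\mathcal S_jy_j-\Psi_j+R_j$. Since $\mathcal S_jy_j=\Pi_jE_j-\mathcal S_j\tau_j$,

$$N_J=(N_0-V)+\sum_{j=1}^J(\mathcal S_j\tau_j-\Psi_j)+E_{J+1}.$$

The first term increases by at most $\mu$ per slot. By (7), (15) and (A2), the middle term has slope at most

$$\frac CA\Big(\frac\Lambda\varepsilon+\Lambda\sqrt{U_1}+g\Big)\le\frac{p\varepsilon}4.$$

The last term is at most $pg/8$ in absolute value. This follows from (15) if $J\ge1$. If $J=0$, it follows from Lemma-I and the choice of $C_1$. Every interval of $\ell$ slots in $[1,2T]$ therefore contains at most

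$$p(1-\varepsilon/4)\ell+pg/4\quad\text{releases.}\tag{16}$$

Bernstein's inequality shows that w.h.p. the same interval contains at least $p\ell-C\sqrt{q\ell\Lambda}-C\Lambda$ ON slots. As $g$ exceeds a large multiple of $q\Lambda/\varepsilon+\Lambda$, it contains at least

$$p(1-\varepsilon/4)\ell-pg/4\quad\text{ON slots.}\tag{17}$$

*Step 3: The deadlines are met.* The shift of a flow-line is the integer part of a function with slope at most $2g/F$. Consecutive baseline points are at most $2KA$ apart, so their shifts differ by at most $g$. Hence

$$a_{i,n}+g\le r_{i,n+1}-r_{i,n}\le a_{i,n}+3g.\tag{18}$$

In particular, if a sample is delivered within $g$ slots of its release, its successor is active by its own release time.

Suppose $r+g\le2T$ is the first slot at whose end a sample released at $r$ is undelivered. Until then, all released samples have been available for transmission. Choose the least $r_0\le r$ such that some sample released by $r$ is pending in every slot of $[r_0,r+g]$. Every ON slot of this interval serves a sample released in $[r_0,r]$. By (16) and (17), there are more such slots than such samples, a contradiction.

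Thus $0\le S_{i,n}-r_{i,n}\le g$, and (18) gives

$$L_{i,n+1}\le4g\le C(\Delta+\Lambda^4).$$

All first samples are delivered by slot $3KA<T/4$.

*Step 4: Lookahead $k$ suffices.* If $J=0$, the next release time is known when the preceding sample is delivered. Let $J\ge1$. If a trapezoid of stage $j$ begins by slot $t$, it ends by $t+2F_j$. Its bits use only $E_j$ and the baseline up to that time. By induction over the stages, all releases up to $t$ can be computed from the baseline up to $t+2\sum_jF_j\le t+4F_1$.

While the plan is in use, the first undelivered sample $n$ of a flow-line has $x_{i,n}\ge t-g-U_1$. The controller knows that flow-line's baseline through

$$x_{i,n+k}\ge t-2U_1+kA/K.$$

By (7), this exceeds $t+4F_1$ when $C_3$ is large. ∎

**Proof of (ii):** Since $\Lambda^4\le\Delta\le3\Lambda/\varepsilon$, we have $\varepsilon\le3/\Lambda^3$. We distinguish which term of (1) is largest. Below, $c_1$ is a small constant, and the constant $c$ of the theorem is chosen after it.

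In Cases 1 and 2 we have $(k+1)\varepsilon^2\le1/\Lambda$, so $\Theta\le M^2\le T^{2/3}$. At least $T^{1/3}/2$ disjoint epochs fit after commissioning. It suffices to show that each has a miss with conditional probability at least $T^{-1/10}$.

**Case 1: $\Lambda/(\varepsilon(k+1))$ is largest.** Put $\ell=\lceil c_1\Lambda/\varepsilon^2\rceil$. For small $c$, we have $md\le\varepsilon\ell$. Lemma-IV gives an interval $I$ of length $\ell$ that contains, in expectation, at least $p(1-\varepsilon)\ell$ points $Y_{i,n}$. Their number is a sum of independent Bernoulli variables with means at most $1/2$, so its variance is at least $\ell/(4K)$. By (4), it is at least $p\ell+2\varepsilon\ell$ with probability at least $T^{-1/20}$.

If no deadline is missed, all these samples are delivered in $I$ or the following $md$ slots. With probability at least $1/2$, independently, at most $p(1+\varepsilon)\ell+1$ of those slots are ON. The two events together force a miss.

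**Case 2: $1/(\varepsilon\sqrt{k+1})$ is largest.** Suppose the event $\Omega$ that the epoch has no miss has probability at least $1/2$. On $\Omega$ we have $w_i\le md$, and (12) gives $\mathbb EG_i(v)\le C\sqrt m/s$. By (13),

$$M\cdot md\cdot\frac{C\sqrt m}s\ge\frac{c'mM}{\sqrt s}.$$

Hence $d\ge c''/(\varepsilon\sqrt{k+1})$, where $c',c''>0$ depend only on $K$. This contradicts $d\le c\Delta$ for small $c$.

**Case 3: $q\Lambda/\varepsilon$ is largest.** Now $q/\varepsilon\ge\Lambda^3/3$. Put $\ell=\lceil c_1q\Lambda/\varepsilon^2\rceil$, so that $d\le\varepsilon\ell$ for small $c$. Cover all but a remainder of $(T/2,3T/4]$ by consecutive blocks of length $\ell$, with total length $T'\ge T/5$.

Call a block *heavy* if at least $(p-3\varepsilon)\ell$ samples become active in it. Since $\ell<A/K$, this is determined before the block begins. By (4), the block has at most $(p-5\varepsilon)\ell$ ON slots with conditional probability at least $T^{-1/20}$. In a heavy block, such a shortage forces a miss.

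Suppose that the network survives and (3) holds. Since $d\le\varepsilon A/4$ and $MA$ is negligible compared with $\varepsilon T$, each flow-line has at least $(1-\varepsilon)T'/A$ activations in the blocks. A block thus has at least $(p-2\varepsilon)\ell$ activations on average, and none has more than $\ell+d\le2\ell$. At least $\varepsilon T'/(2\ell)\ge\sqrt T$ blocks are therefore heavy.

The probability that there are this many heavy blocks and the first $\lceil\sqrt T\rceil$ of them all avoid a shortage is at most $(1-T^{-1/20})^{\sqrt T}$. Adding the probability that (3) fails gives less than $1/T$. ∎

**Theorem-II (Average latency):** *Under (A1)–(A3), LRS achieves $W\le C(\Delta+\Lambda^4)$. If $\Delta\ge\Lambda^4$, then*

$$W^*\ge\frac c\varepsilon\Big(q+\frac1{\sqrt{(k+1)\Lambda}}\Big)\ge\frac{c\Delta}{2\Lambda^{3/2}}.$$

**Proof:** On the event used in Theorem-I(i), every sample waiting in a slot of $(T/4,T]$ is delivered within $4g$ slots. Thus $B(t)\le4g$ on that event, and $B(t)\le M$ always. This proves the upper bound.

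For the lower bound, the larger of $q/\varepsilon$ and $1/(\varepsilon\sqrt{(k+1)\Lambda})$ is at least $\Lambda^2$. It suffices to treat that term.

Suppose the second is larger. Lemma-V applies, and we take $\Omega$ to be the whole space. By (12), w.h.p. $G_i(v)\le C\sqrt{m\Lambda}/s$ for all $i$ and $v<\Theta$. Since $G_i(v)\le5$ always, (13) gives

$$\mathbb E\sum_iw_i\ge cmM\sqrt{\frac s{m\Lambda}}\ge\frac{c\,\Theta}{\varepsilon\sqrt{(k+1)\Lambda}}.$$

The left side is the expected sum of $B(t)$ over the epoch. Summing over epochs proves the bound.

Suppose instead that $q/\varepsilon$ is larger. We may assume $W\le q/\varepsilon\le\varepsilon M/\Lambda^6$. Let $T'$ be the length of $(T/4,T]$, and let flow-line $i$ have $n_i$ deliveries there. Each of its slots is either a waiting slot or part of a cycle time. By (3), w.h.p.,

$$MT'\le\sum_{T/4<t\le T}B(t)+\sum_i\big[(1+\varepsilon/4)A(n_i+1)+MA\big].$$

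Hence $\mathbb E\sum_in_i\ge(p-2\varepsilon)T'$, and the expected number of unused ON slots is at most $2\varepsilon T'$.

Put $\ell=\lceil c_1q/\varepsilon^2\rceil$. In $(t,t+\ell]$, let $N$, $O$ and $O'$ count activations, ON slots and unused ON slots. Then

$$B(t+\ell)-B(t)=N-O+O'.$$

The number $N$ is determined by slot $t$. The number $O$ is an independent binomial variable with large variance $pq\ell$, so the Berry–Esseen theorem gives $\mathbb E|N-O|\ge c\sqrt{q\ell}$. Averaging over $t$ yields $c\sqrt{q\ell}\le3W+3\varepsilon\ell$. Taking $c_1$ small proves $W\ge cq/\varepsilon$. ∎

## V. RESULTS AND DISCUSSION

Table I specializes Theorem-I to a reliable channel.

**TABLE I.** Order of the shortest deadline for $q=0$, up to an additive $O(\ln^4T)$

| Lookahead | Deadline |
|---|---|
| $k=0$ | $(\ln T)/\varepsilon$ |
| $1\le k\le\ln^2T$ | $(\ln T)/(\varepsilon k)$ |
| $k\ge\ln^2T$ | $1/(\varepsilon\sqrt k)$ |

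The change from $k$ to $\sqrt k$ has a simple explanation. Over $k$ cycles, a flow-line can accumulate a shift of order $kd$. The whole shift can be aimed at one rare burst, whose backlog has order $(\ln T)/\varepsilon$. Ordinary fluctuations of order $1/\varepsilon$ occur everywhere, however. A shift moves about $k$ samples together, helping at some places and hurting at others. Only an imbalance of order $\sqrt k$ among those samples is useful, so the removable backlog has order $d\sqrt k$.

For example, take $q=0$, $T=M^3$ and $\varepsilon$ of order $M^{-2/5}$. Every policy without lookahead, including HLF-D, needs a deadline of order at least $M^{2/5}\ln M$. With $k\ge M^{4/5}$, LRS keeps every latency after commissioning within $O(\ln^4M)$ with probability at least $1-1/T$. The RMS jitter then obeys the same bound. The objective and policy class here differ from those in [2], since LRS idles deliberately and uses forecasts.

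The theorem also limits what forecasts can do. For fixed $q>0$, the first term of (1) has order $(\ln T)/\varepsilon$. Once it exceeds $\ln^4T$, no amount of lookahead improves the deadline by more than a constant factor. Large gains therefore require a highly reliable channel.

These results are asymptotic, and the constants have not been optimized. We do not determine whether the additive $\ln^4T$ is necessary, and Theorem-II leaves a logarithmic gap. Loads closer to one than (A2) permits are not covered.

## VI. CONCLUSION

The dependence of future samples on present decisions can be used to remove congestion in a closed-loop network. Under (A1)–(A3), the shortest sustainable deadline is given by (1), up to constant factors and an additive $O(\ln^4T)$. Its three terms are the costs of channel erasures, rare activation bursts and ordinary activation fluctuations. Lookahead on actuation times leaves the first unchanged, divides the second by $k+1$ and divides the third by $\sqrt{k+1}$.

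## APPENDIX A
## TIME COMPLEXITY ANALYSIS FOR LRS POLICY

A window of stage $j$ requires one linear program with $M_j+1$ variables and $O(F_jU_j^2)$ constraints. By (7) and (A2), $U_j\le M$ and $F_j\le M^2$. The decision in a slot involves only windows within distance $O(F_1)$, in at most $\log_2M$ stages. It therefore requires polynomially many linear programs, each of size polynomial in $M$.

## APPENDIX B
## LIST OF PARAMETERS

**TABLE II.** Notation

| Notation | Description |
|---|---|
| $M,\ T,\ \Lambda$ | Number of flow-lines, horizon, $\ln T$ |
| $p,\ q,\ 1-\varepsilon$ | ON probability, erasure probability, load |
| $a_{i,n},\ f,\ A,\ K$ | Cycle time, its distribution, its mean, regularity constant |
| $k,\ d,\ \Delta$ | Lookahead, deadline, the quantity (1) |
| $x_{i,n},\ r_{i,n},\ S_{i,n}$ | Baseline, release and delivery times |
| $g,\ U_j,\ F_j$ | Unit of slack, shift size, window length |
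| $V,\ E_j,\ R_j$ | Predicted backlog, error before stage $j$, residual of that stage |
| $Y_{i,n},\ \Theta,\ w_i$ | Delivery time without waiting, epoch length, waiting in an epoch |
| $B(t),\ W$ | Number of waiting samples, its average |
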